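# The Complexity of Rank-One Factor-Bounded Nonnegative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

Nonnegative Matrix Factorization (NMF) is often computed with lower and upper bounds on the entries of both factors. Without the bounds, the rank-one problem is solved by a leading singular pair, and hardness begins at rank two. In this article, we ask whether rank one remains easy when the bounds are imposed. It does not. For every fixed pair of bounded intervals of positive length, the rank-one problem is NP-hard and can have exponentially many local minima. In particular, it is NP-hard to find the nearest rank-one matrix with entries in $[0,1]$ to a given matrix with entries in $[0,1]$. Every other choice of intervals leads to a convex problem. We also give a fully polynomial-time approximation scheme for arbitrary element-wise bounds. Finally, we show that the iterates of alternating projected gradient descent converge at rank one at the rate $O(k^{-1/2})$, and that this rate is attained.

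CCS Concepts: • **Theory of computation** → **Nonconvex optimization**;

Additional Key Words and Phrases: Nonnegative matrix factorization, box constraints, NP-hardness, approximation scheme, Kurdyka–Łojasiewicz exponent

## 1 INTRODUCTION

Given a data matrix $X\in\mathbb R_+^{m\times n}$, **Nonnegative Matrix Factorization** (**NMF**) computes factors $F\in\mathbb R_+^{m\times r}$ and $G\in\mathbb R_+^{r\times n}$ that solve

$$\min_{F,G\ge0}\ \|X-FG\|_F^2. \tag{1}$$

To keep the factors interpretable and to limit the influence of outliers, Liu et al. [15] studied *factor-bounded NMF*, which adds the constraints

$$0\le f_l\le F_{ij}\le f_u,\qquad 0\le g_l\le G_{ij}\le g_u. \tag{2}$$

Related bounded models appear in [12, 14, 23]. It is proved in [15] that **alternating projected gradient descent** (**PGrad**) converges to a critical point, at a rate determined by an unspecified **Kurdyka–Łojasiewicz** (**KL**) exponent. That analysis does not address how the bounds affect the difficulty of finding a global minimizer.

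The natural test case is $r=1$. Equation (1) is NP-hard in general [22], and Vandaele [20] recently proved strong NP-hardness for $r=2$, also reporting a concurrent NP-hardness proof posted by Colbrook. For $r=1$, however, the Eckart–Young and Perron–Frobenius theorems give a solution. The known hardness results at rank one concern other changes to the model, such as negative data [7], weights or missing entries [8], or the $\ell_1$ loss [17]. To our knowledge, the following question has not been considered: *with nonnegative data and the least-squares loss, can a single bounded factor be computed efficiently?*

In this article, we answer it with four results.

1. The problem is NP-hard for every fixed choice of $f_l<f_u<\infty$ and $g_l<g_u<\infty$, however narrow the intervals are. It can also have exponentially many local minima (Theorem 2).
2. In all remaining cases, it can be solved to any precision in polynomial time (Theorem 4).
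3. For arbitrary element-wise bounds, it has a **fully polynomial-time approximation scheme** (**FPTAS**) with relative error (Theorem 1).
4. Its worst-case KL exponent is exactly $3/4$ (Theorem 3 and Section 6).

Several ingredients come from earlier work. Hardness caused by a single nonconvex direction is known for quadratic programs [16, 18], as is approximation by a grid search along such directions [21]. Those reductions may choose the signs of their coefficients, which the condition $X\ge0$ prevents here. We use bit extraction by piecewise linear circuits, as in [2], and we encode gates by quadratic penalties at decreasing scales, as in [4]. The main new step is to realize these penalties with nonnegative data, using only upper bounds. Our algorithm combines the balancing regularizer of [19] with the hidden convexity of quadratic forms whose off-diagonal coefficients are nonpositive [13]. The exponent $3/4$ is known for quadratic functions on spheres and balls [5, 10], and exponents for unconstrained matrix factorization are computed in [11].

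## 2 RANK-ONE FACTOR-BOUNDED NMF

We write the factors as vectors $f\in\mathbb R^m$ and $g\in\mathbb R^n$. As in [15], the bounds may vary from entry to entry:

$$\min\ h(f,g)=\|X-fg^T\|_F^2,\quad s.t.\ f\in\mathbb F=\{F_L\le f\le F_U\},\ \ g\in\mathbb G=\{G_L\le g\le G_U\}. \tag{3}$$

The data and the bounds are nonnegative, and the bounds are finite except in Section 5. In complexity statements they are rational, with total bit length $L$. We write $\mathrm{OPT}=\min\sqrt h$ and $[x]_+=\max(x,0)$. Unmarked norms are Euclidean or Frobenius norms.

For $y=(u,v)\in\mathbb R^m_+\times\mathbb R^n_+$, define the balanced residual $\rho(y)=\big(uv^T-X,\ \tfrac12(\|u\|^2-\|v\|^2)\big)$. In the variables $p_i=u_i^2$ and $q_j=v_j^2$,

$$\|\rho(y)\|^2=\|X\|^2+\frac14\Big(\sum_ip_i+\sum_jq_j\Big)^2-2\sum_{i,j}X_{ij}\sqrt{p_iq_j}, \tag{4}$$

which is convex because $X\ge0$. For a scale $s>0$, let

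$$V(s)=\min_{f\in\mathbb F,\ g\in\mathbb G}\|\rho(sf,g/s)\|. \tag{5}$$

We have $\|\rho(sf,g/s)\|^2\ge h(f,g)$, with equality when $s^2=\|g\|/\|f\|$.

### 2.1 Scale Search Algorithm

We use the following standard form of the ellipsoid method [9, Chapter 4]. Suppose that a convex body has a membership test and known inner and outer balls, and that a convex function on it is bounded by $2^{\mathrm{poly}}$ and can be evaluated to any precision in polynomial time. Then the function can be minimized to additive error $\delta$ in time polynomial in the input length and $\log(1/\delta)$.

After the fixed coordinates are eliminated, this applies to Equation (5) in the variables $(p,q)$. Rounding the square roots gives a feasible rational pair whose value $\tilde V(s)=\|\rho(sf,g/s)\|$ is at most $V(s)+\delta$. We call this computation an *evaluation* at $s$.

---

**ALGORITHM 1:** Scale Search for Equation (3).

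**Input:** $X$, $\mathbb F$, $\mathbb G$, and tolerances $\epsilon,\delta\in(0,1)$.

**Initialization:** $K=\lceil96/\epsilon\rceil$, $R=1+\|F_U\|_1+\|G_U\|_1$, $J=\lceil\log_2(R^2/\delta)\rceil$. Record $(F_L,G_L)$.

**for** $j=-J$ **to** $J-1$, set $I=[2^j,2^{j+1}]$ and **repeat** $J$ times:

1. Evaluate at $K+1$ equally spaced points of $I$, including its endpoints.
2. Let $\hat s$ be a point with the least value of $\tilde V$, and record its pair.
3. Replace $I$ by $I\cap[\hat s-|I|/4,\ \hat s+|I|/4]$.

**Output:** the recorded pair with the least value of $h$.

---

*Remark 1.* The function $V$ need not be unimodal, so Step 3 may discard the optimal scale. We show that this can happen only when the pair just recorded is nearly optimal.

## 3 COMPLEXITY ANALYSIS

### 3.1 Approximation

The analysis of Algorithm 1 rests on a substitute for convexity of $V$.

**Proposition 1.** *If $s_0,s_1>0$, $\frac12\le s_1/s_0\le2$, and $\lambda\in[0,1]$, then*

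$$V\big((1-\lambda)s_0+\lambda s_1\big)\le V(s_0)+12\lambda\max\{V(s_0),V(s_1)\}.$$

**Proof of Proposition 1.** Let $y_i=(u_i,v_i)\in s_i\mathbb F\times s_i^{-1}\mathbb G$ attain $V(s_i)$, and let $\bar V$ be the larger of the two values. Direct expansion gives

$$\begin{aligned}
\tfrac12\|y_0+y_1\|^2\|y_0-y_1\|^2&\le\|y_0y_0^T-y_1y_1^T\|^2\\
&=4\|u_0v_0^T-u_1v_1^T\|^2+\sum_{i=0}^1(\|u_i\|^2-\|v_i\|^2)^2-2(u_0^Tu_1-v_0^Tv_1)^2\le16\bar V^2.
\end{aligned}$$

Hence $\|y_0+y_1\|\,\|y_0-y_1\|\le6\bar V$.

Put $s=(1-\lambda)s_0+\lambda s_1$ and $\mu=\lambda s_1/s\le\min(1,2\lambda)$. Then $1/s=(1-\mu)/s_0+\mu/s_1$, so

$$y=\big((1-\lambda)u_0+\lambda u_1,\ (1-\mu)v_0+\mu v_1\big)\in s\mathbb F\times s^{-1}\mathbb G.$$

We have $\|y-y_0\|\le2\lambda\|y_1-y_0\|$, and nonnegativity gives $\|y+y_0\|\le2\|y_0+y_1\|$. The quadratic part of $\rho(y)$ has norm $\frac12\|y\|^2$. By polarization,

$$\|\rho(y)-\rho(y_0)\|\le\tfrac12\|y+y_0\|\,\|y-y_0\|\le12\lambda\bar V.\qquad\square$$

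**Theorem 1 (Approximation).** *For Equation (3), the following hold:*

*(P1) Algorithm 1 runs in time polynomial in $L$, $1/\epsilon$, and $\log(1/\delta)$, and its output satisfies $\sqrt h\le(1+\epsilon)\mathrm{OPT}+3\delta$;*

*(P2) a feasible pair with $\sqrt h\le(1+\epsilon)\mathrm{OPT}$ can be computed in time polynomial in $L$ and $1/\epsilon$.*

**Proof of Theorem 1.** (P1) There are $2J^2(K+1)$ evaluations, all at scales of polynomial bit length. Let $(f^\star,g^\star)$ be optimal. If $\|f^\star\|\|g^\star\|\le\delta$, then $(F_L,G_L)$ has residual at most $\mathrm{OPT}+\delta$, because $0\le F_LG_L^T\le f^\star g^{\star T}$. Otherwise, $s^\star=(\|g^\star\|/\|f^\star\|)^{1/2}$ lies in one of the initial intervals, and $V(s^\star)=\mathrm{OPT}$. Consider the rounds that start from this interval.

*Case I: some round discards $s^\star$.* In that round $|\hat s-s^\star|>|I|/4$, so there is a grid point $s=(1-\lambda)s^\star+\lambda\hat s$ with $0\le\lambda\le4/K$. By Proposition 1,

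$$\tilde V(\hat s)\le\tilde V(s)\le\mathrm{OPT}+\tfrac{\epsilon}{2}\tilde V(\hat s)+\delta.$$

Thus $\tilde V(\hat s)\le(1+\epsilon)(\mathrm{OPT}+\delta)$.

*Case II: no round discards $s^\star$.* In the last round, $x=\hat s/s^\star$ satisfies $|x-1|\le2^{-J-1}$. Since $|x^2-x^{-2}|\le8|x-1|$ on $[\frac12,2]$,

$$V(\hat s)\le\mathrm{OPT}+\tfrac12\|f^\star\|\|g^\star\|\,|x^2-x^{-2}|\le\mathrm{OPT}+2\delta.$$

In both cases the recorded pair satisfies (P1).

(P2) If $X=0$, then $(F_L,G_L)$ is optimal. Otherwise, by (P1), it suffices to find an exact factorization or to show that $\mathrm{OPT}\ge2^{-\mathrm{poly}(L)}$. If $X$ has rank at least two, this bound follows from $\mathrm{OPT}\ge\sigma_2(X)$.

If $X$ has rank one, we may assume that $X_{11}>0$ and write $X=ab^T$ with $a_1=1$. Consider the linear system

$$xF_L\le a\le xF_U,\qquad G_L\le xb\le G_U$$

in the scalar $x$. Any solution gives the exact factorization $(a/x,xb)$. If there is no solution, every $x$ violates the system by at least $2^{-\mathrm{poly}(L)}$, since the least violation is the value of a rational linear program.

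Now suppose that $\mathrm{OPT}\le X_{11}/2$, so that $f_1^\star g_1^\star\ge X_{11}/2$, and take $x=1/f_1^\star$. Comparing the first columns and first rows of $X$ and $f^\star g^{\star T}$ shows that $\|a-xf^\star\|$ and $\|xb-g^\star\|$ are at most $2^{\mathrm{poly}(L)}\mathrm{OPT}$. These norms bound the violation at $x$, and the lower bound on $\mathrm{OPT}$ follows. □

### 3.2 Hardness

We now state the main result.

**Theorem 2 (Hardness).** *Fix rationals $0\le f_l<f_u$ and $0\le g_l<g_u$, and consider Equation (3) with the uniform bounds of Equation (2).*

*(P1) It is NP-hard to decide whether $\min h$ is at most a given rational. It is also NP-hard to compute $\min h$ within an additive error given in binary.*

*(P2) If both intervals are $[0,1]$, this remains true for $X\in[0,1]^{m\times n}$.*

*(P3) For every $d\ge1$, there is a matrix $X\ge0$ with $m,n=O(d)$ for which the problem has $2^d$ local minimizers lying in different connected components of a sublevel set.*

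The proof makes the objective run a program whose input is read from the factor $f$.

**Definition 1 (Program).** A *program* with $\nu$ gates and real input $\tau$ is a recursion

$$\zeta_k(\tau)=\Big[\alpha_k+\beta_k\tau+\sum_{j<k}\gamma_{kj}\zeta_j(\tau)\Big]_+,\qquad k=1,\dots,\nu,$$

with integer coefficients. Its *output* is $\pi(\tau)=\zeta_\nu(\tau)$.

We first encode a program by a quadratic form. Let

$$N=2\nu,\qquad\Gamma=1+\max_k\Big(|\alpha_k|+|\beta_k|+\sum_j|\gamma_{kj}|\Big),\qquad\omega=\frac1{102N^3\Gamma}.$$

The variables are $x=(x_a,x_b,x_c,x_1,\dots,x_N)$, and a bar denotes the mean over the indices $1,\dots,N$. We use the linear forms

$$z_i=x_a-x_i,\qquad t=x_b-x_c,\qquad T=x_a-x_c+\bar z.$$

Together with $x_a$, they form a coordinate system. The coordinate $t$ will carry the input, and $z$ will carry the gate values.

Give the indices the weights $w_a=w_c=\frac16$, $w_b=\frac12$, and $w_i=\frac1{6N}$, which sum to one. With $\|x\|_w^2=\sum_kw_kx_k^2$, we have the identity

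$$6\big(\|x\|_w^2-x_ax_b\big)=3(x_b-x_a)^2+(x_c-x_a)^2+\frac{\|z\|^2}{N}-2x_aT. \tag{6}$$

For a parameter $\eta\in(0,1)$, define

$$\begin{aligned}
\Lambda_k&=\omega^k(\alpha_k\eta x_a+\beta_kt)+\sum_{j<k}\omega^{k-j}\gamma_{kj}z_j,\\
Q&=z_\nu^2+\sum_{k=1}^\nu\Big((z_k-z_{\nu+k}-\Lambda_k)^2+2z_kz_{\nu+k}\Big),\\
P&=T\,(T+t+\eta x_a-4\bar z)+17Q.
\end{aligned} \tag{7}$$

The form $Q$ checks the gates, but its mixed coefficients have both signs. The first term of $P$ repairs these signs, and it is only of third order in $\eta$ at the points that encode a zero of $\pi$.

**Lemma 1.** *The quadratic form $P(x)$ has the following properties.*

*(i) Every mixed monomial other than $x_ax_b$ has a nonpositive coefficient.*

*(ii) If $x_a=1$, $z\ge0$, $t\ge0$, and $T\ge0$, then $P(x)\ge\frac19\eta^2\omega^N\pi(t/\eta)^2$.*

*(iii) Let $\tau\in[0,D]$ satisfy $\pi(\tau)=0$, and suppose that $\sigma:=\eta(D+1)\le\frac18$. Then some $x$ satisfies*

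$$x_a=1,\quad z\ge0,\quad t=\eta\tau,\quad\|x\|_w^2=x_b,\quad\|x-\mathbf 1\|_\infty\le2\sigma,\quad P(x)\le14\sigma^3.$$

**Proof.** (i) Write $P=P_0+\eta x_aT+P_1$, where

$$\begin{aligned}
P_0&=(2x_a-x_c-\bar x)(x_b-2x_a-2x_c+3\bar x)+17(z_\nu^2+\|z\|^2),\\
P_1&=17\sum_{k=1}^{\nu}\big(\Lambda_k^2-2(x_{\nu+k}-x_k)\Lambda_k\big).
\end{aligned}$$

Apart from that of $x_ax_b$, the mixed coefficients of $P_0$ are:

| $x_ax_c$ | $x_bx_c$ | $x_ax_i$ | $x_bx_i$ | $x_cx_i$ | $x_ix_j$ |
|---|---|---|---|---|---|
| $-2$ | $-1$ | at most $8/N-34$ | $-1/N$ | $-1/N$ | $-6/N^2$ |

All are at most $-1/N^2$. The mixed coefficients of $\eta x_aT$ are nonpositive. The absolute values of the coefficients of $\Lambda_k$ sum to at most $2\omega\Gamma\le1$, so those of $P_1$ sum to at most $17\nu\cdot12\omega\Gamma=1/N^2$. This proves (i).

(ii) For $z\ge0$, the $k$th summand of $Q$ is at least

$$(z_k-[\Lambda_k]_+)^2+(z_{\nu+k}-[-\Lambda_k]_+)^2,$$

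because the difference is $2z_k[-\Lambda_k]_++2z_{\nu+k}[\Lambda_k]_+$. Also, $|\Lambda_k|\le\frac18(\eta+t+\|z\|_\infty)$. Therefore

$$\|z\|_\infty\le2\sqrt Q+\tfrac14(t+\eta). \tag{8}$$

Since $T\ge0$, it follows that $P\ge T^2-8T\sqrt Q+17Q\ge Q$.

The numbers $z_k^\star=\eta\omega^k\zeta_k(t/\eta)$ solve the recursion $z_k=[\Lambda_k]_+$. Hence $e=\max_{k\le\nu}|z_k-z_k^\star|$ satisfies $e\le\sqrt Q+e/8$. As $z_\nu\le\sqrt Q$, we obtain $\eta\omega^\nu\pi(t/\eta)\le z_\nu+e\le3\sqrt Q$, which proves (ii).

(iii) Set $x_a=1$ and $t=\eta\tau$, and recursively set $z_k=[\Lambda_k]_+$ and $z_{\nu+k}=[-\Lambda_k]_+$. Then $Q=0$, and Equation (8) gives $\|z\|_\infty\le\sigma$.

The coordinate $T$ is still free. For $0\le T\le7\sigma^2$, we have

$$|x_c-1|=|\bar z-T|\le\sigma,\qquad|x_b-1|=|t+\bar z-T|\le2\sigma.$$

The right side of Equation (6) is therefore nonnegative at $T=0$ and nonpositive at $T=7\sigma^2$. Choose $T$ where it vanishes. Then $\|x\|_w^2=x_b$ and $P\le T(T+t+\eta)\le14\sigma^3$. □

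Next, we construct a nonnegative matrix whose optimal factors trace out part of the ellipsoid $\|x\|_w^2=x_b$, $x_a=1$, and we perturb it by $P$.

**Proposition 2.** *Let a program with $\nu$ gates, an integer $D\ge1$, and rationals $0\le\ell<\theta<1$ be given, where $\theta=\theta_1/\theta_2$ in lowest terms. In time polynomial in $\theta_2$ and the bit length of this input, one can compute a rational matrix $X\ge0$, rationals $h_0<h_1$, and a linear function $\hat\tau(f)$ with the following properties.*

*(a) If $\tau\in[0,D]$ and $\pi(\tau)=0$, then some pair $(f,g)$ with entries in $[\ell,1]$ has $h(f,g)\le h_0$ and $\hat\tau(f)=\tau$.*

*(b) If $(f,g)$ has entries in $[0,1]$ and $h(f,g)\le h_1$, then $\pi(\tau)<\frac12$ for some $\tau$ with $|\tau-\hat\tau(f)|\le\frac14$.*

*(c) The dimensions of $X$ are at most $12\nu\theta_2^2$. If $\theta\le1/(24\nu)$, then its entries are at most one.*

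**Proof of Proposition 2.** Put $\kappa=\theta^2\eta^2\omega^N/144$ and $\sigma=\eta(D+1)$. Choose $\eta$ so small that

$$8\sigma\le\min(\theta-\ell,\,1-\theta),\qquad28\sigma^3\le\kappa.$$

Polynomial bit length suffices, since $\sigma^3$ is cubic and $\kappa$ is quadratic in $\eta$.

Let $E$ be the upper triangular matrix with $P(x)=x^TEx$. In this proof, $O(\cdot)$ hides factors bounded by a fixed power of $N/\theta$, such as the entries of $E$. Let $\xi=(\kappa\theta/N)^{c_0}$, where $c_0$ is a sufficiently large absolute integer constant, and put

$$C=\operatorname{diag}(w)+\tfrac1{24}e_ae_b^T-\xi E.$$

By Lemma 1(i), $C\ge0$.

Let $(\varphi_k,\psi_k)=(\theta,1)$ for $k\in\{b,c\}$, and $(\varphi_k,\psi_k)=(1,\theta)$ for all other indices. With $M=6N\theta_1^2$, assign to index $k$ a block of $Mw_k/\varphi_k^2$ rows and a block of $Mw_k/\psi_k^2$ columns. These numbers are integers. Define $X$ to have the constant value

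$$\frac{\varphi_k\psi_l\,C_{kl}}{w_kw_l}$$

on block $(k,l)$. Up to $O(\xi)$, this value is $\theta/w_k\le12\nu\theta$ on the diagonal blocks, $\frac12$ on block $(a,b)$, and zero elsewhere. Both dimensions are at most $M/\theta^2$. This proves (c).

For a pair $(f,g)$, define $u$ and $v$ so that $\varphi_ku_k$ and $\psi_kv_k$ are the means of $f$ and $g$ on their $k$th blocks. Then

$$f^TXg=M^2u^TCv,\qquad\|f\|^2\ge M\|u\|_w^2,\qquad\|g\|^2\ge M\|v\|_w^2.$$

Put $\bar h=\|X\|^2-\frac{13}{12}M^2$ and $\Delta=\|u\|_w^2\|v\|_w^2-2\langle u,v\rangle_w+1\ge0$. We obtain

$$h(f,g)\ge\bar h+M^2\Big(\Delta+\tfrac1{12}(1-u_av_b)+2\xi\,u^TEv\Big), \tag{9}$$

with equality if $f$ and $g$ are constant on blocks. Define

$$h_0=\bar h+2M^2\xi\kappa,\qquad h_1=\bar h+4M^2\xi\kappa,\qquad\hat\tau(f)=(u_b-u_c)/\eta.$$

(a) Take $x$ from Lemma 1(iii), and take the block-constant pair with $u=x$ and $v=x/x_b$. All coordinates of $u$ and $v$ are within $8\sigma$ of one. Moreover,

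$$u_a=v_b=1,\qquad u_i=1-z_i\le1,\qquad v_c=1-t/x_b\le1.$$

The remaining coordinates are multiplied by $\theta$ in $f$ and $g$, so all entries lie in $[\ell,1]$. Finally, $\Delta=0$ and $u^TEv=P(x)/x_b\le28\sigma^3\le\kappa$. Thus $h\le h_0$ and $\hat\tau(f)=\tau$.

(b) The coordinates of $u$ and $v$ lie in $[0,1/\theta]$, and $u_a,u_i,v_b,v_c\le1$. Both $\Delta$ and $1-u_av_b$ are therefore nonnegative, and Equation (9) gives

$$u^TEv\le2\kappa,\qquad\Delta=O(\xi),\qquad u_a=1-O(\xi),\qquad v_b=1-O(\xi).$$

Let $S=\|u\|_w^2\le\theta^{-2}$. Since $\|Sv-u\|_w^2=S\Delta$, we have $u=Sv+O(\sqrt\xi)$. In particular,

$$u_b=S+O(\sqrt\xi),\qquad u_c\le S+O(\sqrt\xi).$$

Hence $t(u)\ge-O(\sqrt\xi)$. Also, $\|u\|_w^2-u_au_b=O(\sqrt\xi)$, so Equation (6) gives $T(u)\ge-O(\sqrt\xi)$.

Raising $u_a$ to one and lowering $u_c$ by $O(\sqrt\xi)$ now yields a point $x$ that satisfies the hypotheses of Lemma 1(ii). For $\tau=t(x)/\eta$, that lemma and the choice of $\xi$ give

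$$\tfrac19\eta^2\omega^N\pi(\tau)^2\le P(x)=S\,u^TEv+O(\sqrt\xi)<\frac{4\kappa}{\theta^2}=\tfrac1{36}\eta^2\omega^N.$$

Thus $\pi(\tau)<\frac12$. Moreover, $|\tau-\hat\tau(f)|=O(\sqrt\xi)/\eta\le\frac14$. □

**Proof of Theorem 2.** After rescaling $f$, $g$, and $X$, we may assume that $f_u=g_u=1$. Put $\ell=\max(f_l,g_l)$ and $\theta=(1+\ell)/2$.

(P1) We reduce from SUBSET SUM [6], which asks whether some subset of the positive integers $A_1,\dots,A_d$ sums to $A_0$. Let $D=2^d-1$, and define for $k=1,\dots,d$

$$\tau_k=\tau-\sum_{j<k}2^{d-j}\chi_j,\qquad\chi_k=[\tau_k-2^{d-k}+1]_+-[\tau_k-2^{d-k}]_+.$$

Each $\chi_k$ lies in $[0,1]$. If $\tau\in\{0,\dots,D\}$, then $\chi_1,\dots,\chi_d$ are its binary digits. The function

$$\pi(\tau)=\Big|\sum_kA_k\chi_k-A_0\Big|+\sum_kA_k\min(\chi_k,1-\chi_k) \tag{10}$$

is the output of a program with $3d+2$ gates, because $|x|=2[x]_+-x$ and $\min(x,1-x)=x-[2x-1]_+$. Apply Proposition 2 to this program.

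For a yes-instance, $\pi$ has a zero in $[0,D]$, so $\min h\le h_0$. For any real $\tau$, rounding each $\chi_k$ to a nearest $\chi_k'\in\{0,1\}$ shows that

$$\pi(\tau)\ge\Big|\sum_kA_k\chi'_k-A_0\Big|.$$

For a no-instance, this gives $\pi\ge1$ everywhere, so $\min h>h_1$. Since $h_0<h_1$ have polynomial bit length, both assertions follow.

(P2) Use the same program with $\ell=0$ and $\theta=1/(24\nu)$.

(P3) In Equation (10), take $A_k=2^{d-k+1}$ and replace $A_0$ by $2\tau$. Then $\pi$ vanishes on $\{0,\dots,D\}$, and $\pi(\tau)\ge2\operatorname{dist}(\tau,\mathbb Z)$ everywhere. By Proposition 2(b), no feasible pair with $h\le h_1$ has $\hat\tau\in\mathbb Z+\frac12$.

For each $j\in\{0,\dots,D\}$, minimize $h$ over the compact set of feasible pairs with $|\hat\tau-j|\le\frac12$. The minimum is at most $h_0$, so the added constraint is inactive and the minimizer is a local minimizer of Equation (3). The continuous function $\hat\tau$ separates these $2^d$ points within the sublevel set $\{h\le h_1\}$. As $\theta$ is fixed, $m,n=O(d)$. □

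*Remark 2.* The gap $h_1-h_0$ is exponentially small. By Theorem 1, no reduction can achieve an inverse-polynomial relative gap unless P = NP.

## 4 CONVERGENCE ANALYSIS

At rank one, PGrad generates $W_k=(f_k,g_k)$ by

$$\begin{aligned}
f_{k+1}&=\mathcal P_{\mathbb F}\big(f_k-\lambda(\|g_k\|^2f_k-Xg_k)\big),\\
g_{k+1}&=\mathcal P_{\mathbb G}\big(g_k-\mu(\|f_{k+1}\|^2g_k-X^Tf_{k+1})\big),
\end{aligned} \tag{11}$$

where $\mathcal P$ denotes projection, $0<\lambda,\mu<1/L_c$, and $L_c=2(\|F_U\|^2+\|G_U\|^2+\|F_U\|\|G_U\|+\|X\|)$.

Let $\mathcal N(W)$ be the normal cone of $\mathbb F\times\mathbb G$ at $W$. The problem has KL exponent $\vartheta$ at $W^\star$ if

$$|h(W)-h(W^\star)|^\vartheta\le C\operatorname{dist}\big(0,\nabla h(W)+\mathcal N(W)\big)$$

for some $C$ and all feasible $W$ near $W^\star$. By [15, Theorems 2 and 3 and their proofs], which follow [1], the sequence $W_k$ converges to a critical point $W^\star$. An exponent $\vartheta\in(\frac12,1)$ at this point gives $\|W_k-W^\star\|=O(k^{-(1-\vartheta)/(2\vartheta-1)})$. In this section, constants may depend on the instance and on $W^\star$.

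**Theorem 3 (Convergence Rate).** *Equation (3) has KL exponent $3/4$ at every feasible point. Consequently, every PGrad sequence satisfies $\|W_k-W^\star\|=O(k^{-1/2})$.*

The proof reduces the objective to a special quartic.

**Lemma 2.** *Let $p(z)=z^THz+2(w^Tz)\|z\|^2+\beta\|z\|^4$, with arbitrary real $H$, $w$, and $\beta$. Then $|p|^{3/4}=O(\|\nabla p\|)$ near zero.*

**Proof.** For $z\ne0$, write $p(z)=\|z\|^4q(y)$, where $y=z/\|z\|^2$ and $q(y)=y^THy+2w^Ty+\beta$. If $q$ has no critical point, then $\|\nabla q\|$ is bounded away from zero. Otherwise, $q$ has a single critical value $q_0$, and $\|\nabla q\|^2$ is at least a positive multiple of $|q-q_0|$. In either case, there is $c>0$ such that $\|\nabla q\|\ge c|q|^{1/2}$ wherever $|q|\le c$.

Suppose that $|q(y)|\le c$. We have

$$\nabla p(z)=4\|z\|^2q(y)\,z+\|z\|^2\big(I-2zz^T/\|z\|^2\big)\nabla q(y),$$

and the matrix in this formula is orthogonal. Thus $\|\nabla p\|\ge\frac c2|p|^{1/2}$ for small $z$.

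If instead $|q(y)|>c$, then $\|z\|\le(|p|/c)^{1/4}$. The Bochnak–Łojasiewicz inequality [3] states that $|p(z)|=O(\|z\|\,\|\nabla p(z)\|)$ near zero for every analytic $p$ with $p(0)=0$. Combining these two bounds completes the proof. □

**Proof of Theorem 3.** If $W$ is close to $W^\star$, every bound that is active at $W$ is also active at $W^\star$. Freeze these coordinates, and let $\tilde h$ be the restriction of $h-h(W^\star)$ to the others. Then $\|\nabla\tilde h\|\le\operatorname{dist}(0,\nabla h+\mathcal N)$ at $W$.

There are finitely many such restrictions, so it suffices to prove $|\tilde h|^{3/4}=O(\|\nabla\tilde h\|)$ near $W^\star$ for each of them. We may assume that $\nabla\tilde h(W^\star)=0$. Writing $f,g$ for the free coordinates only, we have

$$\tilde h=(\alpha+\|f\|^2)(\beta+\|g\|^2)-2f^TYg-2a^Tf-2b^Tg+\gamma,$$

where $\alpha$ and $\beta$ are the squared norms of the frozen parts.

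*Case I: $W^\star\ne0$.* By symmetry, assume that $S=\alpha+\|f\|^2$ is positive at $W^\star$. Use the analytic coordinates $z=f-f^\star$ and $e=\sqrt S\,\big(g-(Y^Tf+b)/S\big)$, both of which vanish at $W^\star$. Completing the square gives

$$\tilde h=\|e\|^2+\frac{p(z)}S,\qquad p=\beta S^2+(\gamma-2a^Tf)S-\|Y^Tf+b\|^2.$$

Here $S-\|z\|^2$ is affine in $z$, while $p(0)=0$ and $\nabla p(0)=0$. So $p$ has the form in Lemma 2. The inequality of that lemma is preserved by division by a nonvanishing analytic function, by addition of $\|e\|^2$ in separate variables, and by analytic changes of coordinates. It therefore holds for $\tilde h$.

*Case II: $W^\star=0$.* Now $\tilde h=\|f\|^2\|g\|^2-2f^TYg$, and

$$\tfrac12\nabla\tilde h=\big(\|g\|^2f-Yg,\ \|f\|^2g-Y^Tf\big).$$

Put $d=\|\nabla\tilde h\|$. Let $f'$ and $g'$ be the projections of $f$ and $g$ onto the ranges of $Y$ and $Y^T$. Projecting the gradient onto these ranges shows that $\|f'\|+\|g'\|=O(d)$ near zero. Hence $Yg$ and $Y^Tf$ are $O(d)$, and so are $\|g\|^2\|f\|$ and $\|f\|^2\|g\|$. It follows that $\|f\|\|g\|=O(d^{2/3})$ and $|\tilde h|=O(d^{4/3}+d^2)$, as required. □

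## 5 A HALF-BOUNDED VARIATION

The proof of Theorem 2 uses upper bounds on both factors. The next result shows that both are needed.

**Theorem 4.** *Suppose that $g$ has no upper bounds, and allow the upper bounds on $f$ to be finite or infinite. Then every local minimizer of Equation (3) with $fg^T\ne0$ is global. A feasible pair whose value is within $\delta$ of $\inf h$ can be computed in time polynomial in $L$ and $\log(1/\delta)$.*

**Proof of Theorem 4.** With squares taken entrywise, the map $(f,g,s)\mapsto(p,q,t)=(s^2f^2,g^2/s^2,s^2)$ is a homeomorphism from $\mathbb F\times\mathbb G\times(0,\infty)$ onto

$$\mathcal K=\{t>0,\ \ tF_L^2\le p\le tF_U^2,\ \ q\ge G_L^2/t\}.$$

This set is convex, and so is the function in Equation (4). We have $h(f,g)=\inf_s\|\rho(sf,g/s)\|^2$, and the infimum is attained when $fg^T\ne0$. A local minimizer with nonzero product thus lifts to a local minimizer of a convex problem, so it is global.

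For the algorithm, we restrict $\mathcal K$ to a compact set. By Equation (4), nearly optimal points $y=(u,v)=(sf,g/s)$ satisfy $\|y\|\le2^{\mathrm{poly}(L)}$. Take $s_0=2^{-\mathrm{poly}(L)}\delta$ sufficiently small.

- If $s<s_0$, the bound on $v$ forces $G_L=0$. Replace $(u,s)$ by $(\max(u,s_0F_L),s_0)$.
- If $s>1/s_0$, the bound on $u$ forces $F_L=0$. Replace $(v,s)$ by $(\max(v,s_0G_L),1/s_0)$. The constraint $u\le F_U/s_0$ holds because every nonzero entry of $F_U$ is at least $2^{-L}$.

Both changes preserve feasibility and alter $\|\rho\|^2$ by at most $\delta/2$. We may therefore impose $s_0^2\le t\le s_0^{-2}$ and $\|y\|\le2^{\mathrm{poly}(L)}$, and apply the ellipsoid method. □

If one interval in Equation (2) is a single point, the problem is convex least squares. Theorems 2 and 4 thus classify all uniform bounds. *Unless P = NP, the rank-one problem can be solved to additive error $\delta$ in time polynomial in $L$ and $\log(1/\delta)$ if and only if at least one interval is unbounded or a single point.*

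*Remark 3.* The norm bounds $\|f\|\le c_1$ and $\|g\|\le c_2$, also considered in [15], cause no difficulty at rank one. For $x=\|f\|\|g\|$, we have $h\ge\|X\|^2-2\sigma_1(X)x+x^2$. A nonnegative leading singular pair, scaled so that $x=\min(\sigma_1(X),c_1c_2)$, is therefore optimal.

## 6 CASE STUDY: SLOW CONVERGENCE

We show that Theorem 3 is sharp. Let $X$ be the $5\times5$ matrix with ones in its first row and first column and zeros elsewhere. Let both intervals be $[0,1]$, so that $L_c=36$. Start Equation (11) from $f_0=\mathbf 1$ and $g_0=e_1$.

Put $\Theta(x)=2/(1+x^2)$. The iterates have the form $f_k=(1,\frac{\alpha_k}2,\dots,\frac{\alpha_k}2)$ and $g_k=(1,\frac{\beta_k}2,\dots,\frac{\beta_k}2)$, where $(\alpha_0,\beta_0)=(2,0)$ and

$$\begin{aligned}
\alpha_{k+1}&=\alpha_k+\lambda(1+\beta_k^2)\big(\Theta(\beta_k)-\alpha_k\big),\\
\beta_{k+1}&=\beta_k+\mu(1+\alpha_{k+1}^2)\big(\Theta(\alpha_{k+1})-\beta_k\big).
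\end{aligned}$$

Indeed, these updates are convex combinations, so they stay in $[0,2]$. The first coordinates stay at one because $x^2-2x\le0$ on that interval.

Since $\Theta$ is decreasing and $\Theta(1)=1$, induction gives $\alpha_k>1$, $\alpha_k\ge\Theta(\beta_k)$, and $\beta_k\le\Theta(\alpha_k)$. Thus $\alpha_k$ is nonincreasing, $\beta_k$ is nondecreasing, and their limits satisfy $\alpha=\Theta(\beta)$ and $\beta=\Theta(\alpha)$. For $\alpha\ge1$,

$$\alpha-\Theta(\Theta(\alpha))=(\alpha-1)^3\,\frac{\alpha^2+\alpha+2}{\alpha^4+2\alpha^2+5}\le\frac{(\alpha-1)^3}2. \tag{12}$$

Both limits therefore equal one. The limit point $W^\star$ has $h(W^\star)=3$. It is a global minimizer, because $X-e_1e_1^T$ has spectral norm two, and hence every feasible pair satisfies $h\ge9-2+x^2-4x\ge3$ with $x=\|f\|\|g\|$.

Let $d_k=\alpha_k-1\in(0,1]$. Since $\alpha_{k+1}\ge\Theta(\beta_k)\ge\Theta(\Theta(\alpha_k))$, Equation (12) gives $d_{k+1}\ge d_k(1-d_k^2/2)$. Using $(1-x/2)^{-2}\le1+3x$ on $[0,1]$, we obtain $d_{k+1}^{-2}\le d_k^{-2}+3$. Therefore

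$$\|W_k-W^\star\|\ge d_k\ge(1+3k)^{-1/2}$$

for all admissible step sizes. Neither the rate nor the exponent in Theorem 3 can be improved.

## 7 CONCLUSION

Element-wise bounds make NMF NP-hard at rank one, and this happens for every pair of bounded intervals of positive length. The nonconvexity is confined to one scalar, the relative scale of the two factors. Searching over this scale gives an FPTAS, and removing the upper bounds on either factor makes the problem convex. At rank one, the worst-case convergence rate of the PGrad iterates is exactly $k^{-1/2}$. Our approximation and convergence results do not address higher ranks.
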